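# Limits of Convex Inner Approximations for Network Flows With Short Overlapping Cycles

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how accurately the feasible injections of a lossless flow network with cycle constraints can be approximated from inside by a convex set. Accuracy is the largest factor by which the feasible set can be scaled, about the origin, to fit in the approximation. All edges share a limit on nodal differences and a flow law, which may be the sine law of power networks or a power law of water and gas networks. Fix $k\ge2$, $d\ge3$ and $\Lambda\ge1$. Suppose that each edge lies on at most $k$ fundamental cycles, each such cycle has at most $d$ edges, and capacities differ by a factor of at most $\Lambda$. We prove that the best worst-case accuracy on $n$ nodes is $\Theta(1)$, $\Theta(1/\log n)$ or $n^{-\Theta(1)}$, according as $\Lambda(k-2)(d-3)$ is zero, one, or greater than one. Uniformly lowering the capacities attains these orders. For $k=2$ and identical edges, we find the optimal lowering factor asymptotically in $d$. For $k=3$, the exponent of the loss approaches the largest possible value as $d$ grows. We also give a five-node counterexample to a published capacity rule for $k=2$.**

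## I. Introduction

Consider a commodity that is injected and withdrawn at the nodes of a network and carried by lossless edges of limited capacity. If the flows can be chosen freely, the admissible injections form a polytope. In electric power, water and gas systems, each flow is instead a function of the difference between two nodal variables. These differences sum to zero around every cycle, so the set of feasible injections is smaller, and in general it is not convex.

Zholbaryssov and Domínguez-García [1], [2] proposed to handle the cycle constraints by lowering the capacities. One solves a classical flow problem with the lowered capacities and then recovers the physical flows by convex optimization. Building on the single-cycle test in [3], they treat edge-disjoint cycles, and they state an extension to networks in which each edge lies on at most two fundamental cycles. The amount removed from a capacity depends only on the cycles through that edge. They leave the accuracy of the approximation open, and they suggest that more cycles per edge can be handled similarly, with sharper margins improving the accuracy.

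Other sufficient conditions for feasibility use cutset projections [4], convex restrictions around an operating point [5], or error bounds around an approximate flow [6]. These are evaluated for a given network or injection. The closest worst-case results concern the linear flow law, for which the reciprocal of the best lowering factor is the competitive ratio of electrical routing [7], [8]. With $\ell$ identical edges, this ratio can be of order $\sqrt\ell$, in a network of many long parallel paths [9, Example 1.1]. It is $O(\Phi^{-1}\log\ell)$ on graphs of conductance $\Phi$ [10]. Neither result decides the case of short, sparsely overlapping cycles, where the conductance can be of order $1/n$.

We determine when a lowering factor independent of the network size exists. Let $k$, $d$ and $\Lambda$ be fixed as in the abstract. Under a regularity assumption met by all the flow laws discussed in [1, Section II-D], the answer is given in Table I. For nonlinear laws, the table also describes the best possible convex inner approximation, however it is constructed.

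TABLE I: Best worst-case accuracy on networks with at most $n$ nodes.

| $\Lambda(k-2)(d-3)$ | Networks | Accuracy |
|---|---|---|
| $0$ | two cycles per edge, or triangles only | $\Theta(1)$ |
| $1$ | three cycles per edge, length at most four, identical edges | $\Theta(1/\log n)$ |
| $>1$ | all other parameters | $n^{-\Theta(1)}$ |

Thus the restriction to two cycles per edge in [1] marks a real boundary. Beyond it, no choice of margins gives an accuracy independent of the network size, unless the cycles are triangles. Within it, the rule of [1, Proposition 5] can accept infeasible injections (Section VI), so we supply a valid one.

Section III proves the constant guarantees by two maximum principles. Section IV proves the logarithmic guarantee, which holds for every continuous, odd, strictly increasing law. Section V constructs series-parallel networks of bounded degree that give the matching limitations. All bounds are worst-case, and a particular network may admit a much better approximation.

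## II. Preliminaries

This section fixes the model and defines two measures of accuracy.

### A. Fundamental Cycles

A *network* $\mathcal G$ is a connected simple graph with $\ell\ge1$ arbitrarily oriented edges and weights $\gamma_e>0$. Let $M$ be its node-to-edge incidence matrix, and let $\Gamma=\operatorname{diag}(\gamma)$.

Fix a spanning tree $\mathcal T$. An edge $c$ outside $\mathcal T$ is a *chord*. It closes one fundamental cycle, which we orient along $c$. The cycle matrix $N$ has one row per chord: $N_{ce}$ is $1$ or $-1$ if that cycle traverses $e$ forward or backward, and $0$ otherwise. The kernel of $M$ is the range of $N^\top$.

For integers $k\ge2$, $d\ge3$ and a real $\Lambda\ge1$, let $\mathcal N(k,d,\Lambda)$ be the class of networks with $\max_e\gamma_e\le\Lambda\min_e\gamma_e$ that have a spanning tree such that

- each edge lies on at most $k$ fundamental cycles, and
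- each fundamental cycle has at most $d$ edges.

Every fundamental cycle has at least two tree edges, so an $n$-node network in this class has

$$\ell\le(1+k/2)\,n. \tag{1}$$

### B. Flow Model

As in [1], the injections $u$, flows $f$ and real nodal variables $\theta$ satisfy

$$u=Mf,\qquad f=\Gamma g(M^\top\theta),\qquad \|M^\top\theta\|_\infty\le\phi,$$

where $g$ is continuous, odd and strictly increasing on $[-\phi,\phi]$. By rescaling $\theta$, $g$ and $\gamma$, we take $\phi=g(1)=1$, so that $\gamma_e$ is the capacity of $e$. We extend $g$ by $g(x)=x$ for $|x|>1$, and put $h=g^{-1}$. A flow comes from nodal variables exactly when it satisfies the cycle constraints

$$Nh(\Gamma^{-1}f)=0. \tag{2}$$

For each $u$ with $\mathbf 1^\top u=0$, exactly one flow $f(u)$ satisfies $Mf=u$ and (2). This is classical [11], and it underlies the entropy maximization in [1]. Indeed, (2) is the optimality condition for minimizing the strictly convex, coercive function

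$$\sum_e\gamma_eH(f_e/\gamma_e),\qquad H(y):=\int_0^yh(x)\,dx, \tag{3}$$

subject to $Mf=u$. The map $u\mapsto f(u)$ is locally bounded and has a closed graph, so it is continuous.

The following assumption is not needed before Section V.

**Assumption 1.** For some $\beta\ge1$, the function $\psi(s):=g(s^\beta)$ is continuously differentiable on $[0,1]$, and $\psi'(0)>0$.

It holds with $\beta=1$ for the linear law and for the sine law with any angle limit in $(0,\pi/2]$. It also holds for $g(x)=\operatorname{sgn}(x)|x|^{1/\beta}$, which models water and gas networks when $\beta=1.85$ or $2$. Under Assumption 1, $h(y)/y^\beta$ has a positive finite limit as $y\downarrow0$. Hence, for some $C_0\ge1$,

$$y^\beta/C_0\le h(y)\le C_0y^\beta,\qquad 0\le y\le1. \tag{4}$$

### C. Accuracy of an Inner Approximation

The injections that are feasible with and without the cycle constraints form the sets

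$$\mathcal U=\{u:\mathbf 1^\top u=0,\ \|\Gamma^{-1}f(u)\|_\infty\le1\},\qquad \mathcal P=\{M\Gamma\sigma:\|\sigma\|_\infty\le1\}.$$

Clearly $\mathcal U\subseteq\mathcal P$. Multiplying all capacities by $a$ replaces $\mathcal P$ with $a\mathcal P$. Define

$$\alpha(\mathcal G)=\max\{a\ge0:a\mathcal P\subseteq\mathcal U\},$$

$$\omega(\mathcal G)=\sup\{t\ge0:t\,\mathcal U\subseteq\mathcal K\subseteq\mathcal U\text{ for some convex }\mathcal K\}.$$

Thus $\alpha$ is the best uniform lowering factor, and $\omega$ is the accuracy of the best convex inner approximation. Taking $\mathcal K=\alpha\mathcal P$ shows that $\alpha\le\omega$. We write $\alpha_n(k,d,\Lambda)$ and $\omega_n(k,d,\Lambda)$ for their infima over the networks in $\mathcal N(k,d,\Lambda)$ with at most $n$ nodes.

*Remark 1.* By separation, a compact convex $\mathcal K\subseteq\mathcal U$ contains $t\,\mathcal U$ exactly when every linear objective attains on $\mathcal K$ at least the fraction $t$ of its maximum on $\mathcal U$. An upper bound on $\omega$ therefore limits the quality of the resulting solutions. It applies to nonuniform capacity margins, and even to convex sets with no efficient description. ■

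Call $u$ *binding* if $\|\Gamma^{-1}f(u)\|_\infty=1$.

**Lemma 1.** $\alpha(\mathcal G)$ is the least $a$ for which $a\mathcal P$ contains a binding injection.

*Proof.* The binding injections form a nonempty compact subset of $\mathcal P\setminus\{0\}$, so a least value $a^*>0$ exists. If some $u\in a^*\mathcal P$ were outside $\mathcal U$, then by continuity $tu$ would be binding for some $t\in(0,1)$. This contradicts the choice of $a^*$, so $a^*\mathcal P\subseteq\mathcal U$.

Now let $a>a^*$, and let $u=M\Gamma g(M^\top\theta)\in a^*\mathcal P$ be binding. Then $u$ is interior to $a\mathcal P$ within the hyperplane $\mathbf 1^\top u=0$. For $s$ slightly above one, $M\Gamma g(sM^\top\theta)$ lies in $a\mathcal P$ but not in $\mathcal U$. □

We will often use the fact that, for $u\in a\mathcal P$, there are $f^\circ$ and $\mu$ with

$$f(u)=f^\circ+N^\top\mu,\qquad |f^\circ_e|\le a\gamma_e\ \text{ for all }e. \tag{5}$$

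## III. Lowering Factors Independent of the Network Size

We first treat the two cases in which $(k-2)(d-3)=0$.

### A. Two Cycles per Edge

**Proposition 1.** If $\mathcal G\in\mathcal N(2,d,\Lambda)$, then $\alpha(\mathcal G)$ is at least the unique positive root $a$ of

$$a+2\Lambda\big[a+g\big((d-1)h(a)\big)\big]=1. \tag{6}$$

*Proof.* A tree has $\alpha=1$, so assume that there is a chord. Let $a>0$ be such that $a\mathcal P$ contains a binding $u$, and write $f=f(u)$ as in (5). Choose a chord $c$ that maximizes $|\mu_c|$. Changing all signs if necessary, assume $\mu_c\ge0$.

A tree edge $e$ on the cycle of $c$ lies on at most one other fundamental cycle. Hence

$$N_{ce}f_e\ge-a\gamma_e+\mu_c-\|\mu\|_\infty=-a\gamma_e.$$

The chord lies on no other fundamental cycle, so $f_c\ge\mu_c-a\gamma_c$. By (2),

$$h(\mu_c/\gamma_c-a)\le(d-1)h(a).$$

Therefore $\|\mu\|_\infty\le\gamma_c[a+g((d-1)h(a))]$. Every edge has $|f_e|\le a\gamma_e+2\|\mu\|_\infty$, and some edge has $|f_e|=\gamma_e$. Thus the left side of (6), which increases with $a$, is at least one. Lemma 1 completes the proof. □

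### B. Triangular Cycles

**Proposition 2.** If $\mathcal G\in\mathcal N(k,3,\Lambda)$, then $\alpha(\mathcal G)\ge g(1/2)/(1+k\Lambda)$.

*Proof.* Let $u\in a\mathcal P$ be binding, with nodal variables $\theta$. Choose a tree edge $e=\{i,j\}$, and an order of its ends, to maximize $x=\theta_i-\theta_j$. Each chord spans two tree edges, so $x\ge1/2$.

Let $S$ be the component of $\mathcal T-e$ that contains $i$. At most $k$ chords leave $S$, and each forms a triangle with $e$ and one other tree edge. Along such a chord, starting from $S$, the nodal variable decreases by at least $x-x=0$. Hence no chord carries flow into $S$, and

$$\gamma_eg(1/2)\le\sum_{v\in S}u_v\le a\gamma_e(1+k\Lambda).$$

Now apply Lemma 1. □

## IV. A Logarithmic Guarantee in the Critical Case

When $(k,d,\Lambda)=(3,4,1)$, we replace the maximum principle by a counting argument. Starting at a heavily loaded edge, we move to other edges that account for its load. Either a move preserves a lower bound on the load, or there are two possible moves that each lose $O(a)$. This is the counting that bounds the Horton–Strahler number of a tree by the logarithm of its size (see, e.g., [12]). The main work is to show that the branches cannot merge.

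**Proposition 3.** For every continuous, odd, strictly increasing $g$, there is a $\delta>0$ such that every $\mathcal G\in\mathcal N(3,4,1)$ satisfies

$$\alpha(\mathcal G)\ge\frac{\delta}{4(\log_2\ell+2)}. \tag{7}$$

*Proof.* Put $m_0=\min\{g(1/3),1/4\}$. For $m\in[m_0,1]$ and $\delta\in[0,m_0/2]$, define

$$A=\min\big\{2m-3\delta,\ g\big(2h(m-\delta)\big)\big\},$$

$$B=\min\Big\{\frac{A+m-2\delta}2,\ g\Big(\frac{h(A)+h(m-\delta)}2\Big)\Big\}.$$

Both are continuous in $(m,\delta)$, and both exceed $m$ when $\delta=0$. By compactness, we can fix $\delta\in(0,m_0/2]$, depending only on $g$, so that

$$A>m\quad\text{and}\quad B>m\qquad\text{for all }m\in[m_0,1]. \tag{8}$$

Scale the weights to one. Let $u\in a\mathcal P$ be binding, and put $b=4a>0$. By Lemma 1, it suffices to prove $\delta/b\le\log_2\ell+2$, so we may assume $b\le\delta/2$. Orient the edges so that $f=f(u)\ge0$.

Equation (5) gives $\mu_c=f_c-f_c^\circ$ on chords. Hence each tree edge $e$ satisfies

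$$f_e-\sum_cN_{ce}f_c=f^\circ_e-\sum_cN_{ce}f_c^\circ\le b.$$

Form a directed graph whose *vertices* are the edges of $\mathcal G$. For a chord $c$ and a tree edge $e$, include the arc $c\to e$ if $N_{ce}=1$, and the arc $e\to c$ if $N_{ce}=-1$. Every vertex meets at most three arcs. The last inequality and (2) become

$$f_v+\sum_{v\to w}f_w\le\sum_{w\to v}f_w+b\qquad(v\text{ a tree edge}), \tag{9}$$

$$h(f_v)+\sum_{v\to w}h(f_w)=\sum_{w\to v}h(f_w)\qquad(v\text{ a chord}). \tag{10}$$

The *load* of an arc $v\to w$ is $\min\{f_v,f_w\}$. Some vertex has flow one. By (9) or (10), it has a predecessor with flow at least $\min\{(1-b)/3,\,g(1/3)\}\ge m_0$. Thus the largest load $m$ lies in $[m_0,1]$. Call an arc *heavy* if its load is at least $m-\delta$.

*Step 1: The tail of a heavy arc has exactly two predecessors and no other outgoing arc.*

Let $v\to w$ be heavy. By (9) or (10), $v$ has a predecessor $v_1$. Suppose that it has no other. Then the same relation gives $f_{v_1}\ge A$. The vertex $v_1$ has an outgoing arc, so it has at most two predecessors. Applying (9) or (10) at $v_1$, with $f_v\ge m-\delta$, we find a predecessor $v_2$ with $f_{v_2}\ge B$. By (8), the arc $v_2\to v_1$ has load greater than $m$, a contradiction. So $v$ has two predecessors, and this accounts for all three of its arcs.

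Call a vertex *cyclic* if it lies on a directed cycle of heavy arcs. By Step 1, distinct such cycles are vertex-disjoint. Also, the vertices from which a noncyclic vertex $v$ can be reached along heavy arcs form a tree directed toward $v$. Let $s(v)$ be the number of vertices in this tree, including $v$.

*Step 2: Some noncyclic vertex has an outgoing arc of load at least $m-b$.*

Take an arc $v\to w$ of load $m$. If $v$ is noncyclic, we are done. Otherwise, let $v'$ be its predecessor on its heavy cycle, and let $v''$ be its other predecessor.

If $f_{v''}\ge m-b$, then $v''\to v$ has load at least $m-b$ and is heavy. It is the only arc leaving $v''$, and the unique heavy cycle through $v$ does not use it. Hence $v''$ is noncyclic, as required.

If instead $f_{v''}<m-b\le f_v-b$, then (9) or (10) gives $f_{v'}>f_w\ge m$. So $v'\to v$ has load $m$, and we repeat the argument with this arc. If this second case always occurred, the flow would increase strictly with every two backward steps around a finite cycle. That is impossible.

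*Step 3: If a noncyclic vertex $v$ has an outgoing arc of load at least $t=m-\delta+jb$, for an integer $j\ge0$, then $s(v)\ge2^j$.*

We use induction on $s(v)$. The claim is trivial for $j=0$, so let $j\ge1$. By Step 1, $v$ has two predecessors $v_1$ and $v_2$.

Suppose that $f_{v_i}\ge t$ for some $i$. Then $v_i\to v$ has load at least $t$, the vertex $v_i$ is noncyclic, and $s(v_i)<s(v)$. Induction gives $s(v)>s(v_i)\ge2^j$.

Otherwise both flows are below $t$. By (10), $v$ is not a chord. By (9), $f_{v_1}+f_{v_2}\ge2t-b$, so both flows exceed $t-b$. Both arcs into $v$ then have load at least $m-\delta+(j-1)b$. Their tails are roots of disjoint subtrees, and induction gives $s(v)\ge2^{j-1}+2^{j-1}$.

Finally, Steps 2 and 3 with $j=\lfloor\delta/b\rfloor-1$ give $\ell\ge2^j$. Hence $\delta/b\le\log_2\ell+2$. □

## V. Networks That Limit Every Convex Inner Approximation

We now construct networks in which many small injections together saturate one edge. We first bound $\alpha$ and then transfer the bounds to $\omega$.

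### A. A Recursive Family

The construction is a recursive edge replacement, in the spirit of the diamond graphs [13]. Fix positive integers $p_j,q_j,D_j$ for $1\le j\le J$, and put $D_0=1$. Level zero is a single directed edge, regarded as a *segment*. For $j=1,\dots,J$, do the following for every level-$(j-1)$ segment, say from node $i$ to node $i'$:

1. Attach $p_j$ new directed paths that start at $i'$ and are otherwise disjoint. Each consists of $q_j$ consecutive level-$j$ segments of $D_j$ edges.
2. Add a level-$j$ chord from the last node of each new path to $i$.

The segments form the spanning tree. Tree edges have weight $1$, and chords have weight $\Lambda$.

The fundamental cycle of a level-$j$ chord is a directed cycle with $D_{j-1}+q_jD_j+1$ edges. A level-$j$ tree edge lies on one cycle of level $j$ if $j\ge1$, and on $p_{j+1}$ cycles of level $j+1$ if $j<J$. The graph is simple. It is series-parallel, since each step adds paths in parallel with a segment.

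Let $p=\max_jp_j$. A node ends at most one segment and starts at most $p+1$ segments, so its degree is at most $2+p+p(p+1)$.

**Lemma 2.** Let $y_0=1$, and let $y_j,z_j\in[-1,1]$ satisfy

$$q_jD_j\,h(y_j)=D_{j-1}h(y_{j-1})+h(z_j),\qquad1\le j\le J. \tag{11}$$

Put $z_0=z_{J+1}=p_{J+1}=0$ and

$$b_j=y_j+\Lambda z_j-\Lambda p_{j+1}z_{j+1},\qquad0\le j\le J. \tag{12}$$

Then the network above has $\alpha\le\max_j|b_j|$.

*Proof.* Give each level-$j$ tree edge the flow $(-1)^jy_j$, and each level-$j$ chord the flow $(-1)^{j-1}\Lambda z_j$. By (11), this flow satisfies (2). It respects all capacities and saturates the level-zero edge, so its injection $u$ is binding.

For each chord, subtract the circulation around its fundamental cycle that cancels its flow. This does not change $u$, and it leaves $(-1)^jb_j$ on each level-$j$ tree edge. Hence $u\in(\max_j|b_j|)\mathcal P$, and Lemma 1 applies. □

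### B. Bounds on the Lowering Factor

**Proposition 4.** Under Assumption 1:

(i) $\alpha_n(3,4,1)=O(1/\log n)$.

(ii) If $\Lambda(k-2)(d-3)>1$, then $\alpha_n(k,d,\Lambda)=O(n^{-\xi})$ for some $\xi>0$ depending on $g,k,d,\Lambda$.

(iii) For each $\epsilon>0$, there is a $d$ with $\alpha_n(3,d,1)=O(n^{-1/(\beta+1)+\epsilon})$.

In each case, the bound is attained by series-parallel networks whose degrees are bounded independently of $n$.

*Proof.* In each part, we use the largest network of the given family that has at most $n$ nodes.

(i) Take $\Lambda=1$, $D_j=1$ and $q_j=2$, with $p_1=1$ and $p_j=2$ for $j\ge2$. The network is in $\mathcal N(3,4,1)$ and has at most $4^J$ nodes. Set $y_j=\psi(1-j/J)$, so that $h(y_j)=(1-j/J)^\beta$. Define $z_j$ by (11), that is,

$$h(z_j)=2h(y_j)-h(y_{j-1})\in[-1,1].$$

Extend $\psi$ to an odd Lipschitz function on $[-1,1]$. Then $z_j=\psi(\zeta_{J-j}/J)$, where the numbers $\zeta_i$, $i\ge0$, are defined by

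$$\operatorname{sgn}(\zeta_i)|\zeta_i|^\beta=2i^\beta-(i+1)^\beta.$$

Since $\zeta_i-i\to-1$, the differences $\zeta_i-i$ are bounded. Thus $z_j-y_j$ and $y_j-y_{j-1}$ are $O(1/J)$, uniformly for $1\le j\le J$. The numbers (12) are

$$b_0=y_0-z_1,\qquad b_j=y_j+z_j-2z_{j+1}\quad(0<j<J),\qquad b_J=y_J+z_J.$$

As $y_J=0$, they are all $O(1/J)$, and Lemma 2 gives (i).

(ii) Take $D_j=1$, $p_j=p:=k-1\ge2$ and $q_j=q:=d-2\ge2$. The network is in $\mathcal N(k,d,\Lambda)$ and has at most $2(pq)^J$ nodes. For $0\le j<J$, define

$$z_{j+1}=\frac{y_j/\Lambda+z_j}p,\qquad h(y_{j+1})=\frac{h(y_j)+h(z_{j+1})}q.$$

Then (11) holds, and $b_j=0$ for $j<J$. The numbers $t_j=\max\{y_j,z_j\}$ are positive and nonincreasing, with $t_0=1$.

The hypothesis implies that $\eta:=(1+1/\Lambda)/p<1$ or $q\ge3$. In the first case, $z_{j+1}\le\eta t_j$, and so

$$t_{j+2}\le t_{j+1}\le R(t_j),\qquad R(t):=g\Big(\frac{h(t)+h(\eta t)}2\Big).$$

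In the second case, $y_{j+1}$ and $y_{j+2}$ are at most $g(2h(t_j)/3)$, and so

$$t_{j+2}\le R(t_j),\qquad R(t):=\frac{t+g(2h(t)/3)}2.$$

In either case, $R(t)/t$ is continuous and less than one on $(0,1]$. By Assumption 1, its limit at zero is $((1+\eta^\beta)/2)^{1/\beta}$ or $(1+(2/3)^{1/\beta})/2$, respectively, which is also less than one. Hence $R(t)\le\rho t$ for a constant $\rho<1$. Lemma 2 now gives $\alpha\le b_J\le(1+\Lambda)\rho^{\lfloor J/2\rfloor}$, which proves (ii).

(iii) Fix an integer $s\ge2$, and put

$$D=\big\lceil C_0^2(1+3^\beta)2^{s\beta}\big\rceil.$$

Take $\Lambda=1$, $p_j=2$ and $J=rs$, for an integer $r\ge1$. Let $(q_j,D_j)=(D,1)$ if $s$ divides $j$, and $(q_j,D_j)=(1,D)$ otherwise. The network is in $\mathcal N(3,2D+1,1)$. The number of tree edges at least doubles from each level to the next, and it equals $(2^sD)^r$ at level $J$. So there are at most $2(2^sD)^r$ nodes.

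Define $z_j=(y_{j-1}+z_{j-1})/2$, and define $y_j$ by (11). These numbers are nonnegative, and $b_j=0$ for $j<J$.

Consider the $s$ levels following a multiple of $s$, and renumber them $1,\dots,s$. Suppose that the values at the preceding level satisfy $y_0,z_0\le t\le1$. We claim that, for $1\le j\le s$,

$$z_j\le\min\{1,\ 2^{1-j}+2^{-s}\}\,t,\qquad y_j\le2^{-s}t. \tag{13}$$

The bound on $z_1$ is immediate. For $j>1$, the bound on $z_j$ follows by averaging the bounds at level $j-1$. These bounds imply $z_i\le3\cdot2^{-i}t$ for $i\le j$. Summing (11) and using (4), we obtain

$$Dh(y_j)=h(y_0)+\sum_{i=1}^jh(z_i)\le C_0(1+3^\beta)t^\beta\le Dh(2^{-s}t).$$

This proves (13) by induction on $j$.

Thus all values remain in $[0,1]$, and each block of $s$ levels multiplies the bound $t$ by $3\cdot2^{-s}<1$. Lemma 2 gives $\alpha\le2(3\cdot2^{-s})^r$. Consequently,

$$\alpha_n(3,2D+1,1)=O(n^{-\xi_s}),\qquad\xi_s=\frac{\log(2^s/3)}{\log(2^sD)}.$$

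Since $\xi_s\to1/(\beta+1)$ as $s\to\infty$, (iii) follows. □

The same family shows that, for identical edges, Proposition 1 has the correct leading constant.

**Proposition 5.** Under Assumption 1, as $d\to\infty$,

$$\inf_n\alpha_n(2,d,1)=(1+o(1))\,g\big(h(1/2)/d\big).$$

*Proof.* For $\Lambda=1$, the root of (6) satisfies $(d-1)h(a)=h((1-3a)/2)$. Hence $a\to0$ and $d\,h(a)\to h(1/2)$. Since $g(x)\sim\psi'(0)x^{1/\beta}$ as $x\downarrow0$, this gives the lower bound.

For the upper bound, take $\Lambda=1$, $J\ge2$, $D_j=1$ and $q_j=q:=d-2$, with $p_1=2$ and $p_j=1$ for $j\ge2$. The network is in $\mathcal N(2,d,1)$. Define the $y_j$ by (11), with

$$z_1=\frac12,\qquad z_j=\Big(\frac12+y_1\Big)\frac{J+1-j}{J-1}\quad(2\le j\le J).$$

For large $q$, all values lie in $[0,1]$, and $h(y_j)\le2/q$ for $j\ge1$. We have $b_0=b_1=0$, while for $j\ge2$,

$$0\le b_j=y_j+\frac{z_2}{J-1}\le g\Big(\frac{h(z_2)+2/q}q\Big)+\frac1{J-1}.$$

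Apply Lemma 2 and let $J\to\infty$. The result follows because $z_2\to1/2$ as $d\to\infty$. □

### C. Arbitrary Convex Sets

For a nonlinear law and bounded degrees, convex combinations of feasible injections fill a fixed multiple of $\mathcal P$. This lets us pass from $\alpha$ to $\omega$.

**Lemma 3.** If $g$ is not linear on $[-1,1]$, there is a $\kappa>0$, depending only on $g$, such that every network of maximum degree $\Delta$ satisfies

$$\omega(\mathcal G)\le\frac{2\Delta^2}\kappa\,\alpha(\mathcal G).$$

*Proof.* Consider the centrally symmetric set

$$\mathcal X=\{(g(x_1),g(x_2),g(x_3)):x_1+x_2+x_3=0,\ |x_i|\le1\}.$$

It contains $(1,-1,0)$ and $(0,1,-1)$. It also contains a vector with nonzero coordinate sum. Otherwise $g$ would be additive on $[-1,1]$, and hence linear by continuity. So $\mathcal X$ spans $\mathbb R^3$, and for some $\kappa>0$ its convex hull contains $\pm(\kappa,0,0)$.

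Fix $\sigma\in[-1,1]^\ell$. Let $I$ be an induced matching, that is, a set of edges no two of which share a node or are joined by an edge. For each $e=(i,j)\in I$, choose a finitely supported random triple $(x_1,x_2,x_3)$ as above with

$$\mathbb E\,(g(x_1),g(x_2),g(x_3))=(\kappa\sigma_e,0,0).$$

Set $\theta_i=-x_3$ and $\theta_j=x_2$, and set $\theta=0$ at all nodes not covered by $I$.

The nodal difference on $e$ is $x_1$. An edge outside $I$ has at most one covered end, so its difference is $0$, $\pm x_2$ or $\pm x_3$ for one of the triples. Every realization of $\theta$ is therefore feasible. The expected flow is $\kappa\gamma_e\sigma_e$ on $I$ and zero elsewhere. Hence $\kappa M\Gamma\sigma^I\in\operatorname{conv}\mathcal U$, where $\sigma^I$ agrees with $\sigma$ on $I$ and vanishes elsewhere.

Each edge conflicts with at most $2\Delta(\Delta-1)$ others. Greedy coloring thus partitions the edges into $2\Delta^2$ induced matchings, some possibly empty. Averaging over them gives

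$$\frac\kappa{2\Delta^2}\,\mathcal P\subseteq\operatorname{conv}\mathcal U.$$

If $t\,\mathcal U\subseteq\mathcal K\subseteq\mathcal U$ with $\mathcal K$ convex, then $t\operatorname{conv}\mathcal U\subseteq\mathcal U$. Therefore $t\kappa/(2\Delta^2)\le\alpha(\mathcal G)$. □

We can now prove the main result.

**Theorem 1.** Let Assumption 1 hold, and fix $k\ge2$, $d\ge3$ and $\Lambda\ge1$. As $n\to\infty$,

$$\alpha_n(k,d,\Lambda)=\begin{cases}\Theta(1),&\Lambda(k-2)(d-3)=0,\\ \Theta(1/\log n),&\Lambda(k-2)(d-3)=1,\\ n^{-\Theta(1)},&\Lambda(k-2)(d-3)>1.\end{cases}$$

In every case, $\alpha_n=\Omega(n^{-1/(\beta+1)})$. For each $\epsilon>0$, there is a $d$ with $\alpha_n(3,d,1)=O(n^{-1/(\beta+1)+\epsilon})$. If $g$ is not linear, all these statements also hold for $\omega_n$.

*Proof.* The general lower bound is the usual energy comparison. If $u\in a\mathcal P$ is binding, then, because $f(u)$ minimizes (3),

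$$H(1)\min_e\gamma_e\le\ell\,H(a)\max_e\gamma_e.$$

By (4), $H(a)\le C_0a^{\beta+1}$ for $a\le1$. Lemma 1 and (1) give $\alpha_n=\Omega(n^{-1/(\beta+1)})$.

The three cases are exhaustive, and the second occurs only for $(k,d,\Lambda)=(3,4,1)$. The first follows from Propositions 1 and 2, together with $\alpha\le1$. The second follows from Propositions 3 and 4(i). Propositions 4(ii) and 4(iii) give the remaining upper bounds.

Since $\alpha\le\omega\le1$, the first case and all lower bounds hold for $\omega_n$. The networks in Proposition 4 have bounded degrees, so Lemma 3 transfers the upper bounds when $g$ is not linear. □

*Remark 2.* For the linear law, $\mathcal U$ is convex, so $\omega=1$. In this case,

$$1/\alpha(\mathcal G)=\|M^\top(M\Gamma M^\top)^\dagger M\Gamma\|_\infty.$$

Theorem 1 therefore also classifies the worst-case growth, on $\mathcal N(k,d,\Lambda)$, of the cutset projection norm of [4] and the electrical routing ratio of [7]. ■

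## VI. Examples

We specialize the results to the physical flow laws, taking identical edges throughout.

### A. Water and Gas Networks

Let $g(x)=\operatorname{sgn}(x)|x|^{1/\beta}$ with $\beta>1$. With two cycles per edge, Proposition 1 shows that it is safe to multiply all capacities by

$$\frac1{3+2(d-1)^{1/\beta}}.$$

By Proposition 5, the best uniform factor for this class is asymptotic to $\tfrac12d^{-1/\beta}$.

With three cycles per edge, take $\beta=2$. For each $\epsilon>0$, there are gas networks with bounded degrees and bounded fundamental cycle lengths on which every convex inner approximation has accuracy $O(n^{-1/3+\epsilon})$. The exponent $1/3$ cannot be increased.

### B. Electric Power Networks

In the original units, let $g=\sin$, $\phi=\pi/2$ and $\gamma_e=1$. With two cycles per edge, the best uniform factor is asymptotic to $\pi/(6d)$. With three, the worst-case exponent tends to $1/2$ as $d$ grows.

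We finish by showing that the rule of [1, Proposition 5] cannot replace Proposition 1. Put $s=\sin(\pi/4)$. For a triangle, the margin in [1, eq. (64)] is $(1-s)/2$. The rule, as imposed in problem P5 of [1], then allows a flow of $(1+s)/2$ on an edge in one triangle and $s$ on an edge in two.

Take the star with center $0$ and leaves $1,2,3,4$ as the spanning tree, and add the chords $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$. Only $\{0,2\}$ and $\{0,3\}$ lie on two fundamental cycles. Send $(1+s)/2$ along each of the paths $2\to1\to0$ and $2\to3\to4\to0$. Send $s$ along each of the edges $2\to0$ and $3\to0$. This flow obeys the rule, and its injections are

$$(u_0,u_1,u_2,u_3,u_4)=(-1-3s,\ 0,\ 1+2s,\ s,\ 0).$$

If the injection bounds fix $u$, the flow is also optimal for the problem without cycle constraints.

Suppose that $u$ were feasible, and set $\theta_0=0$. Balance at nodes $1$ and $4$ gives $\theta_1=\theta_2/2$ and $\theta_4=\theta_3/2$. Since $\theta_2\le\pi/2$, balance at node $2$ gives

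$$\sin(\theta_2-\theta_3)=1+2s-\sin\theta_2-\sin(\theta_2/2)\ge s.$$

Hence $\theta_3\le\pi/4$. Balance at node $3$ now requires

$$2s\le s+\sin(\theta_2-\theta_3)=\sin\theta_3+\sin(\theta_3/2)\le s+\sin(\pi/8)<2s,$$

a contradiction. Thus [1, Proposition 5] fails as stated, and P5 need not be an inner approximation. The example does not concern the results of [1] on edge-disjoint cycles.

## VII. Concluding Remarks

For nonlinear laws satisfying Assumption 1, the number $\Lambda(k-2)(d-3)$ decides whether convex inner approximation loses a constant, logarithmic or polynomial factor in the worst case. The boundaries between these regimes do not depend on the law, and uniform capacity lowering attains the stated order in each. We have not determined the exact exponent for a fixed triple $(k,d,\Lambda)$ in the polynomial regime, or the leading constant in the logarithmic one.
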